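\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\be}{\mathbf{e}}

\title{Distances Suffice: Sharp Cutoffs for Periodic Complete Representation without Angles or Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A representation of crystals is periodic complete if it determines the infinite structure. Huang, Xing, Ji and Yang pursue this property by attaching a distance, a bond angle and two dihedral angles to every edge of a crystal graph. We show that, for almost every crystal, the three angles, the graph and even the multiplicities of the distances can be discarded. The bare set of interatomic distances up to a cutoff $c$ determines the crystal up to isometry, lattice included, among all crystals with a connected graph and no more atoms per cell. Any one of three conditions suffices: $c\ge4b$, where $b$ is the least cutoff that connects the crystal; $c\ge4R$, where $R$ is the radius of its largest empty ball; or $c\ge2R$ when all periods are longer than $4R$. None of the three constants in these cutoffs can be lowered. We also prove that the crystal depends on its distance set in a locally Lipschitz way, and that one message passing layer with $3N+4$ outputs identifies almost every crystal with $N$ atoms per cell.
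\end{abstract}

\section{Introduction}

A model that predicts the properties of a crystal sees only a representation of it. When two different crystals share a representation, no amount of training can separate them. It therefore matters how much geometric information a representation has to keep.

Crystal graph networks, beginning with CGCNN \cite{cgcnn}, join nearby atoms and record the lengths of the edges. Huang, Xing, Ji and Yang \cite{percnet} observed that such data can be many-to-one. Their network PerCNet stores four numbers $(d,\alpha,\beta,\gamma)$ on each edge: a distance, a bond angle and two dihedral angles. Their main theorem asserts that this indexed array determines the crystal, at a cutoff that makes the graph connected. The assertion needs a general position hypothesis, since it can fail when atoms are collinear (Section~\ref{sec:generic}).

We prove that in general position far less information is enough. Keep only the entry $d$, forget which atoms each number belongs to, and delete repetitions. The resulting finite set of real numbers, which is the set of peak positions of the radial pair distribution function, still determines the crystal. There are two costs, and both are unavoidable. Distances cannot tell a crystal from its mirror image, and the cutoff may have to be up to four times that of \cite{percnet}.

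The paper makes three contributions.
\begin{itemize}
\item The distance set is periodic complete at every generic crystal, for an explicit cutoff that does not grow with the cell (Theorem~\ref{thm:main}). The competing crystal need not be generic, and its lattice and graph are unknown. The conclusion is stable under small errors (Theorem~\ref{thm:stable}).
\item The cutoffs are optimal: with any smaller constant, completeness fails on an open set of crystals (Theorem~\ref{thm:sharp}). In particular, the bare distance set suffices at $4R$, while below $4R$ even the whole multigraph with its edge lengths does not.
\item One distance-only message passing layer with $3N+4$ pooled outputs is complete almost everywhere (Theorem~\ref{thm:pool}). This is within one of the least possible number of outputs.
\end{itemize}

\section{Related work}

For finite molecules, ComENet \cite{comenet} uses distances, angles and torsions, and Sverdlov and Dym \cite{sd} relate the generic power of invariant networks to global rigidity. Boutin and Kemper \cite{bk} showed that a generic finite configuration is determined by the unlabeled list of all its distances. Gortler, Theran and Thurston \cite{gtt} extended this to the edge lengths of any generically globally rigid graph in dimension at least two; see also \cite{ggj}. Their theorem is the closest predecessor of ours. It does not apply to crystals, because the translates of an atom are not in generic position and the unknown lattice enters the edge lengths.

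For crystals, ComFormer \cite{comformer} keeps the graph and stores on each edge a distance and three angles to a lattice frame. The isoset \cite{isoset} is complete for all crystals and stores whole atomic clusters. The density fingerprint \cite{density} is generically complete and uses volumes of multiple intersections of balls. Distances alone cannot identify every crystal \cite{patterson,pc}. Global rigidity of periodic frameworks with a \emph{known} periodic graph is studied in \cite{kst,dstt}.

The closest result on crystal representations is due to Widdowson and Kurlin \cite{pdd}. They reconstruct a generic crystal from its lattice, its number of atoms, and one list of distances \emph{for each atom}. These lists must extend beyond twice the covering radius of the \emph{lattice}, which is at least of order $N^{1/3}$ at fixed density. Theorem~\ref{thm:main} needs neither the lattice nor the grouping by atoms, and its cutoff is independent of $N$.

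Several ideas in our proof are borrowed. The use of stresses at generic configurations is Connelly's \cite{connelly}, and stresses built from affine dependencies appear in \cite{affine}. Step 2 adapts the strategy of \cite{gtt}, which compares two measurement varieties through their tangent spaces and counts dimensions. That paper concludes with a theorem of Whitney on finite graphs. Step 3 replaces this by an argument that also uses the absence of unlisted short distances.

\section{Notations and Definitions}

\subsection{Crystal Notations}

A crystal $M$ with $N$ atoms per cell is given by a basis $l_1,l_2,l_3$ of a lattice $\Lambda\subset\R^3$ and by positions $x_1=0,x_2,\dots,x_N$ that are distinct modulo $\Lambda$. Its set of atoms $S$ is the union of the \emph{orbits} $x_i+\Lambda$. Elements of $\Lambda$ are called \emph{periods}. Atom types are treated at the end of Section~\ref{sec:proof}. Put
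\[
n=N+2,\qquad Y=[\,l_1,l_2,l_3,x_2,\dots,x_N\,]\in\R^{3\times n}.
\]
Each atom is $u=Y\hat u$ for a unique \emph{address} $\hat u\in\Z^3\times\{0,\be_1,\dots,\be_{N-1}\}\subset\Z^n$. Atoms from pairwise different orbits have affinely independent addresses. Primed symbols refer to a second crystal $M'$.

We call $M$ \emph{generic} if the entries of $Y$ are algebraically independent over $\Q$. Almost every crystal is generic. A generic $Y$ maps any three or fewer linearly independent rational vectors to linearly independent vectors. We call $M$ \emph{free} if the columns of $Y$ are linearly independent over $\Q$. Generic crystals are free.

The \emph{crystal graph} $G_c(M)$ has vertex set $S$ and joins distinct atoms at distance at most $c$. A \emph{clique} is a set of atoms of diameter at most $c$. Balls $B(u,r)$ are closed. We use three lengths:
\begin{itemize}
\item the \emph{bridge length} $b$ \cite{isoset}, the least $c$ for which $G_c(M)$ is connected;
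\item the \emph{covering radius} $R=\max_{z\in\R^3}\operatorname{dist}(z,S)$;
\item the length $\ell$ of a shortest nonzero period.
\end{itemize}
Recall that the Delaunay tiles of $S$ form a face-to-face tiling of $\R^3$ with vertex set $S$, and that each is inscribed in a sphere of radius at most $R$. In particular $b\le2R$. The Voronoi cell of an atom $u$ lies in $B(u,R)$ and is cut out by the atoms in $B(u,2R)$.

\subsection{Definition of Periodic Completeness}

\begin{definition}[Periodic Completeness]
Let $M$ have $N$ atoms per cell. A representation $P$ with cutoff $c$ is periodic complete at $M$ if, for every crystal $M'$ with at most $N$ atoms per cell and with $G_c(M')$ connected,
\begin{equation}\label{eq:complete}
P(M')=P(M)\iff S'=g(S)\ \text{for some isometry } g \text{ of } \R^3 .
\end{equation}
\end{definition}

Both restrictions on $M'$ are already present in \cite{percnet}. There the two crystals have the same list of atoms. Moreover, the cutoff $c_0$ used there connects the atoms of a cell and joins the cell to its neighbors along $l_1,l_2,l_3$, so that $c_0\ge b$. Unlike \cite{percnet}, we allow $g$ to reverse orientation, which leaves one bit undetermined.

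\subsection{The Distance Set Representation}

\begin{definition}[Distance Set]
The edge vectors and the distance set of $M$ are
\[
\Delta_c(M)=\{v-u:\ u,v\in S,\ 0<|v-u|\le c\},\qquad D_c(M)=\{|p|:\ p\in\Delta_c(M)\}.
\]
The cutoff $c$ is \emph{admissible} for $M$ if at least one of the following holds:
\[
\text{\rm(i)}\ \ c\ge4b;\qquad\quad \text{\rm(ii)}\ \ c\ge4R;\qquad\quad \text{\rm(iii)}\ \ c\ge2R\ \text{ and }\ \ell>4R .
\]
The least admissible cutoff is denoted by $\rho(M)$.
\end{definition}

By (i), the cutoff $4c_0$ is always admissible. The set $D_c(M)$ involves no choice of cell or of reference atoms, and it is read off from the neighbor lists in one pass.

\subsection{Proof of Periodic Completeness}\label{sec:proof}

\begin{theorem}\label{thm:main}
Let $M$ be a generic crystal with $N\ge1$ atoms per cell, and let $c\ge\rho(M)$. Then $D_c$ is periodic complete at $M$.

More precisely, let $M'$ be any crystal with at most $N$ atoms per cell and $D_c(M')=D_c(M)$. Then $S$ is isometric to a connected component of $G_c(M')$. If $c\ge R(M)$, in particular under {\rm(ii)} or {\rm(iii)}, that component is all of $S'$.
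\end{theorem}

The \textbf{only if ($\Rightarrow$)} direction of \eqref{eq:complete} takes three steps. We first show that the crystal graph carries many stresses. We then recover the edge vectors from their lengths. Finally we assemble the edge vectors into the crystal.

\subsubsection*{Step 1. Stresses of the crystal graph}

Let $\cE$ be the finite set of differences $\hat v-\hat u$ over the directed edges of $G_c(M)$. A \emph{stress} of a matrix $Z\in\R^{3\times n}$ is a matrix $\Omega$ in the real span of $\{aa^\top:a\in\cE\}$ such that $Z\Omega=0$.

\begin{lemma}\label{lem:stress}
Let $M$ be generic and $c$ admissible. Then $G_c(M)$ contains the six edges of a nondegenerate tetrahedron. Moreover, if a row vector $f\in\R^n$ satisfies $f\Omega=0$ for all stresses $\Omega$ of $Y$, then $f$ lies in the row space of $Y$.
\end{lemma}

\begin{proof}
Put $F(u)=f\hat u$. Since the addresses span $\R^n$, the second claim says that $F$ is the restriction to $S$ of an affine function on $\R^3$.

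Let $(\mu_u)$ be an affine dependency among the atoms of a clique, and let $z=\sum\mu_u\hat u$. Then $Yz=0$ and
\[
zz^\top=-\sum_{\{u,v\}}\mu_u\mu_v(\hat u-\hat v)(\hat u-\hat v)^\top .
\]
So $zz^\top$ is a stress and $fz=0$. Hence $F$ is affine on every clique.

\emph{Case (ii).} Any Delaunay tile supplies the tetrahedron. The vertices of two tiles with a common facet form a clique, so $F$ is given by the same affine function on both. Therefore $F$ is affine.

\emph{Case (iii).} The atoms in any ball of radius $2R$ lie in different orbits. Five atoms from different orbits are not cospherical, by genericity. So all Delaunay tiles are tetrahedra, and they are cliques.

Let $uvw_iw_{i+1}$, with $i$ modulo $k$, be the tiles around a Delaunay edge $uv$. Write $w_i=(1-t_i)u+t_iv+r_i\nu_i$, where $r_i>0$ and $\nu_i$ is a unit vector orthogonal to $v-u$. Let $\theta_i\in(0,\pi)$ be the angle between $\nu_i$ and $\nu_{i+1}$. Put $\hat\nu_i=(\hat w_i-(1-t_i)\hat u-t_i\hat v)/r_i$, so that $Y\hat\nu_i=\nu_i$. Define
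\[
\Omega=\sum_i\frac{\hat\nu_i\hat\nu_{i+1}^\top+\hat\nu_{i+1}\hat\nu_i^\top-\cos\theta_i\,(\hat\nu_i\hat\nu_i^\top+\hat\nu_{i+1}\hat\nu_{i+1}^\top)}{\sin\theta_i}.
\]
(Up to a factor, this is the classical formula for the area of a polygon in terms of its support numbers.) The $i$th summand is a combination of the six matrices $aa^\top$ of the $i$th tile, because these span the symmetric square of the span of its edges. Collecting terms gives
\[
\Omega=\sum_i z_i\hat\nu_i^\top,\qquad
z_i=\frac{\hat\nu_{i+1}-\cos\theta_i\,\hat\nu_i}{\sin\theta_i}+\frac{\hat\nu_{i-1}-\cos\theta_{i-1}\,\hat\nu_i}{\sin\theta_{i-1}} .
\]
The matrix $Y$ maps the two fractions to the rotations of $\nu_i$ about the edge by $\pi/2$ and $-\pi/2$. So $Yz_i=0$, and $\Omega$ is a stress.

The atoms $u,v,w_1,\dots,w_k$ lie in different orbits, so the $\hat\nu_i$ are linearly independent. Thus $f\Omega=0$ gives $fz_i=0$ for all $i$. The vector $z_i$ expresses the affine dependency among $u,v,w_{i-1},w_i,w_{i+1}$, which is unique up to scale. Hence $F$ is affine on any two tiles with a common facet, and so on $S$.

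\emph{Case (i).} Subtracting an element of the row space of $Y$, we may assume that $F$ is $\Lambda$-periodic. Let $W$ be the real span of the periods of length at most $2b$, and let $s=\dim W$. For $u\in S$, the set $S\cap B(u,2b)$ is a clique, and it contains $u+\lambda$ for each such period $\lambda$. On this clique $F$ therefore agrees with an affine function that is constant along $W$. If $s=3$, the clique contains a tetrahedron, and $F$ is constant because $G_b(M)$ is connected.

Assume $s\le2$, and put $k=4-s$. Project $G_b(M)$ to $\R^3/W$. The image is an infinite connected graph. By genericity, two atoms with the same image differ by a period in $W$. So $F$ descends to the image, and trees in the image lift to $G_b(M)$. Distinct image points at graph distance at most two come from different orbits, since otherwise their lifts would differ by a period of length at most $2b$.

We claim that any connected set of $k$ image points is affinely independent. Suppose not, and take lifts $u_1,\dots,u_k$. The $k-1$ differences $u_j-u_1$ and a basis of $W$ consisting of periods form three dependent vectors. By genericity, the corresponding integer vectors are dependent. So there is $\mu\ne0$ with $\sum\mu_ju_j\in W$ such that the $\mu_j$ sum to zero on each orbit. If $k\le3$, the $u_j$ lie in different orbits, which is a contradiction. If $k=4$, then $W=0$ and only the two ends of a path can share an orbit. They would have to coincide, again a contradiction.

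A tree with at most five vertices has radius at most two. Hence a connected set of $k+1$ image points lifts into some $B(u,2b)$ with $u\in S$, and $F$ is affine on it. By the claim, the atoms of that ball affinely span $\R^3$, which supplies the tetrahedron.

Now let $\psi$ be the affine function on $\R^3/W$ that agrees with $F$ on one connected set of $k$ points. Enlarge this set by one adjacent point at a time. Each new point forms a connected set together with some connected set of $k$ old points. Those $k$ points are an affine basis, so $F=\psi$ at the new point. Thus $F$ is affine.
\end{proof}

\subsubsection*{Step 2. From distances to edge vectors}

\begin{lemma}\label{lem:vectors}
Under the hypotheses of Theorem~\ref{thm:main}, the crystal $M'$ is free, has exactly $N$ atoms per cell, and satisfies $\Delta_c(M')=Q\,\Delta_c(M)$ for some $Q\in O(3)$.
\end{lemma}

\begin{proof}
Let $E$ be the set of pairs $e=(a_e,a'_e)\in\cE\times\cE'$ with $|Ya_e|=|Y'a'_e|$. Every element of $\cE$ and of $\cE'$ occurs in some pair. Put
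\[
p_e=Ya_e,\qquad q_e=Y'a'_e,\qquad m(Z)=(|Za_e|^2)_{e\in E},\qquad m'(Z')=(|Z'a'_e|^2)_{e\in E},
\]
and let $y=m(Y)=m'(Y')$. For $\omega\in\R^E$,
\begin{equation}\label{eq:normal}
\omega\perp\operatorname{im}dm_Z\iff Z\sum_e\omega_ea_ea_e^\top=0,
\end{equation}
and the same holds for $m'$.

\emph{(a) The rank of $m$.} Since $Y$ is generic, $dm$ has its maximal rank at $Y$, and so has constant rank near $Y$. The solution space of \eqref{eq:normal} therefore varies continuously with $Z$. The common left kernel of the stresses of $Z$ contains the row space of $Z$, and its dimension is upper semicontinuous. By Lemma~\ref{lem:stress}, it equals that row space for all $Z$ near $Y$. Hence, for $Z$ and $\tilde Z$ near $Y$,
\begin{equation}\label{eq:affine}
\operatorname{im}dm_Z=\operatorname{im}dm_{\tilde Z}\ \Longrightarrow\ \tilde Z=CZ\ \text{ for some } C\in\R^{3\times3}.
\end{equation}
By the constant rank theorem, $\operatorname{im}dm_Z$ is constant on the local fiber of $m$ through $Y$, and the tangent space of that fiber at $Y$ is $\ker dm_Y$. By \eqref{eq:affine} the fiber consists of matrices $CY$, and the tetrahedron forces $C$ to be orthogonal. Therefore
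\begin{equation}\label{eq:kernel}
\ker dm_Y=\{KY:K^\top=-K\},\qquad \operatorname{rank}dm_Y=h:=3N+3 .
\end{equation}

\emph{(b) The maps $m$ and $m'$ have the same local image.} Select $h$ coordinates of $m$ whose differentials at $Y$ are independent. These polynomials are algebraically independent, and hence so are the selected coordinates of $y$.

Rotate $M'$ so that the three entries of $Y'$ below the diagonal vanish. The other $3N'+3\le h$ entries generate a field that contains all coordinates of $y$. So $N'=N$, these entries are algebraically independent, and $\Q(y)$ has transcendence degree $h$. The first row of $Y'$ shows that $M'$ is free. By the Jacobian criterion for algebraic independence, the selected coordinates of $m'$ have a nonzero Jacobian determinant with respect to these $h$ entries. This determinant is a rational polynomial, so it does not vanish at $Y'$.

Each unselected coordinate of $y$ is algebraic over the selected ones. Clear denominators in the minimal polynomials. This gives $|E|-h$ rational polynomials that vanish at $y$ and have independent gradients there. Near $y$ they define a manifold $\cV$ of dimension $h$. They vanish on the image of $m$, because $Y$ is generic. For the same reason they vanish at $m'(Z')$ for all upper triangular $Z'$, and hence for all $Z'$ by orthogonal invariance.

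Thus $m$ and $m'$ are submersions into $\cV$ near $Y$ and $Y'$, and their domains have equal dimension. Consequently there is a local diffeomorphism $\sigma$ with $\sigma(Y')=Y$ and $m\circ\sigma=m'$.

\emph{(c) Stretching $M'$ stretches $M$.} Let $Z'$ be near $Y'$, let $Z=\sigma(Z')$, and let $\xi\in\R^3$ be a row vector. Put $A=(I+t\xi^\top\xi)^{1/2}$ with $t>0$ small. By \eqref{eq:normal} for $m'$, the manifold $\cV$ has the same tangent space at $m'(AZ')$ and at $m'(Z')$. So \eqref{eq:affine} gives $\sigma(AZ')=CZ$. Subtracting $m'(Z')=m(Z)$ from $m'(AZ')=m(CZ)$ yields
\begin{equation}\label{eq:B}
(\xi Z'a'_e)^2=(Za_e)^\top H\,(Za_e)\qquad\text{for all } e\in E,
\end{equation}
with $H=(C^\top C-I)/t$. The six edges of the tetrahedron determine the symmetric matrix $H$ through \eqref{eq:B}. Hence $H$ is a smooth function of $(Z',\xi)$.

It now suffices to find a matrix $Q$ with $q_e=\pm Qp_e$ for all $e$. Indeed, $|q_e|=|p_e|$ on the tetrahedron makes $Q$ orthogonal, and both sets of edge vectors are closed under negation.

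\emph{(d) The case $N\ge2$.} Fix $\xi\ne0$, and let $r$ be the rank of $H=H(Y',\xi)$. Consider the directions $\dot Z'$ for which $\xi\dot Z'$ lies in the row space of $Y'$, say $\xi\dot Z'=-\dot\xi Y'$. They form a subspace of codimension $n-3$. Differentiate \eqref{eq:B} along $(\dot Z',\dot\xi)$, and write $\dot Z=d\sigma(\dot Z')$. The left side has derivative zero, so
\[
p_e^\top(2H\dot Z+\dot HY)a_e=0\qquad\text{for all } e\in E .
\]
By \eqref{eq:kernel}, the rows of $H\dot Z$ lie in the row space of $Y$. This condition on $\dot Z$ has codimension $r(n-3)$. Since $d\sigma$ is invertible and $n>3$, we get $r\le1$.

So $H=\pm\eta^\top\eta$ for a row vector $\eta$, and \eqref{eq:B} gives signs $\varepsilon_e$ with $\varepsilon_e\,\xi q_e=\eta p_e$ for all $e$. For a fixed sign vector, the $\xi$ that admit such an $\eta$ form a subspace. The space $\R^3$ is not a finite union of proper subspaces, so one sign vector works for all $\xi$. Taking for $\xi$ the three coordinate vectors gives the rows of $Q$.

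\emph{(e) The case $N=1$.} Here $\ell\le2R$, so (i) or (ii) holds. There is a nondegenerate tetrahedron $u_0u_1u_2u_3$ in $\Lambda$ with edges of length at most $c/2$. Under (ii), take it in a Delaunay tile. Under (i), take $0$ and three independent periods of length at most $b$. Every nonzero vector $\sum k_iu_i$ with $k\in\Z^4$, $\sum k_i=0$ and $\sum|k_i|\le4$ is then one of the $p_e$.

No nonzero quartic form vanishes at all these vectors. Each of the four planes $k_i=0$ contains six pairwise nonparallel ones, of types $(1,-1,0)$ and $(2,-1,-1)$. So the form would be a multiple of $k_0k_1k_2k_3$, and it must also vanish at $(1,1,-1,-1)$.

By \eqref{eq:B} and polarization in $\xi$, we have $q_eq_e^\top=\Psi(p_e)$ for a symmetric matrix $\Psi$ of quadratic forms. Its $2\times2$ minors are quartics that vanish at all $p_e$, so they are zero. Unique factorization gives $\Psi=\phi\,ww^\top$, where $w$ is a vector of coprime forms of equal degree and $\phi$ is a form with $\deg\phi+2\deg w=2$. If $w$ were constant, the $q_e$ would be parallel lattice vectors, and $\Q(y)$ would have transcendence degree at most one. So $w$ is linear, $\phi$ is a positive constant, and $Q=\sqrt\phi\,w$ is the required map.
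\end{proof}

\subsubsection*{Step 3. From edge vectors to the crystal}

Let $\cG$ be the group of maps $z\mapsto\pm z+t$ of $\R^3$. For a free crystal, the group generated by $S$ has a homomorphism $\pi$ to $\Z^N$ defined by $\pi(l_j)=0$ and $\pi(x_i)=\be_i-\be_1$. Its kernel is $\Lambda$. If $u$ lies in orbit $i$ and $v$ in orbit $j$, then $\pi(v-u)=\be_j-\be_i$.

\begin{lemma}\label{lem:free}
Let $M$ be free.
\begin{enumerate}
\item[\rm(a)] If $T\subset\R^3$ and $T-T\subset S-S$, then $g(T)\subset S$ for some $g\in\cG$.
\item[\rm(b)] If $g\in\cG$ maps two atoms $u,v$ from different orbits into $S$, then, up to translation by a period, $g$ is the identity or the map $z\mapsto u+v-z$.
\item[\rm(c)] If $g\in\cG$ maps three atoms from different orbits into $S$, then $g$ is translation by a period.
\item[\rm(d)] If $\Z t\subset S-S$, then $t\in\Lambda$. In particular, $\Lambda$ is the full translation group of $S$.
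\end{enumerate}
\end{lemma}

\begin{proof}
(a) Assume $0\in T$. The nonzero elements of $\pi(T)$ have the form $\be_j-\be_i$. The difference of two of them has this form only if they share $i$ or share $j$. Pairs $(i,j)$ that pairwise share a coordinate all share the same coordinate. Hence $T\subset S-x_i$ or $T\subset x_j-S$.

(b) Apply $\pi$ to $g(v)-g(u)=\pm(v-u)$. With the plus sign, $g(u)$ lies in the orbit of $u$. With the minus sign, it lies in the orbit of $v$.

(c) For distinct $i,j,k$, the vector $\be_i+\be_j-\be_k$ is not a standard basis vector. So the second map in (b) sends the third atom outside $S$.

(d) The set $\pi(S-S)$ is bounded, so $\pi(t)=0$.
\end{proof}

\begin{lemma}\label{lem:assemble}
Let $M$ and $M'$ be free crystals with $N$ atoms per cell. Let $c$ be admissible for $M$, and suppose $\Delta_c(M)=\Delta_c(M')$. Then some $g\in\cG$ maps $S$ onto a connected component of $G_c(M')$.
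\end{lemma}

\begin{proof}
We first find $g\in\cG$ with $g(S)\subset S'$.

\emph{Case (iii).} Suppose that $M'$ has a period $p$ with $0<|p|\le2R$. Then $p\in S-S$, and $\pi(p)=\be_j-\be_i$ with $i\ne j$ because $\ell>2R$. Take $u\in S$ in orbit $j$. The ray from $u$ in direction $p$ leaves the Voronoi cell of $u$ at a point $z$, and $|z-w|=|z-u|\le R$ for some other atom $w\in S$. Then $|w-u|\le2R$, so $w$ lies in an orbit $k\ne j$. Also
\[
|u+p-w|\le|u+p-z|+|z-u|\le\max\{|p|,\,2|z-u|\}\le2R .
\]
The edge vector $w-u$ belongs to $S'-S'$, and hence so does $w-u-p$. Being short, the latter belongs to $S-S$. But $\pi(w-u-p)=\be_k+\be_i-2\be_j$, which is impossible. So $M'$ has no such period.

By Lemma~\ref{lem:free}(a), the vertices of each Delaunay tile of $S$ are mapped into $S'$ by some element of $\cG$. By the previous paragraph, they land in different orbits. By Lemma~\ref{lem:free}(c) for $M'$, the maps of two tiles with a common facet differ by a period of $M'$. So one map works for all tiles.

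\emph{Cases (i) and (ii).} Write $C(u)=S\cap B(u,c/2)$ and $C'(u)=S'\cap B(u,c/2)$. We claim that $C(u)$ meets at least $\min\{N,3\}$ orbits for each $u\in S$. Under (i), this holds because the quotient of $G_b(M)$ by $\Lambda$ is connected and $C(u)$ contains all atoms within two steps of $u$.

Under (ii), suppose that $N\ge2$ and that $C(u)$ lies in a union $T$ of two orbits. Then $u$ has the same Voronoi cell $V\subset B(u,R)$ in $T$ as in $S$. A point reflection exchanges the two orbits of $T$, so the image of $V$ fills half the volume of the torus $\R^3/\Lambda$. A connected torus contains no two disjoint closed sets of half its volume. Hence, for every atom $w$, the images of $V$ and $V+w-u$ meet. So the orbit of $w$ meets $B(u,2R)$, and $C(u)$ meets every orbit. This proves the claim.

By the claim and Lemma~\ref{lem:free}(b,c), for $u\in S$ and $g\in\cG$ we have
\begin{equation}\label{eq:star}
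g(C(u))\subset S\ \Longrightarrow\ g(S)=S,\ \text{ and $g$ is translation by a period if } N\ge3 .
\end{equation}
For $N\le2$ we used that $z\mapsto u+v-z$ preserves $S$ whenever $u$ and $v$ together represent all orbits.

Say that $u\in S$ \emph{matches} $u'\in S'$ if $C(u)-u=\pm(C'(u')-u')$. Every $u\in S$ has a match. Indeed, Lemma~\ref{lem:free}(a) gives $g$ with $g(C(u))\subset S'$, and then $\tilde g$ with $\tilde g(C'(gu))\subset S$. By \eqref{eq:star}, $\tilde gg$ preserves $S$. So $g^{-1}(C'(gu))\subset S$, and $g(C(u))=C'(gu)$.

If $N\ge3$, then by \eqref{eq:star} different orbits of $S$ cannot match the same orbit of $S'$. Matching is then a bijection between the two sets of $N$ orbits. If $N\le2$, the elements of $\cG$ that preserve $S'$ act transitively on it. In both cases every atom of $S'$ has a match. It follows that each $\lambda\in\Lambda$ with $|\lambda|\le c/2$ satisfies $S'+\lambda=S'$, because $\pm\lambda\in C(u)-u$ for all $u\in S$.

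Call $u\in S$ \emph{good} if $C(u)=C'(u)$. After moving $S'$ by an element of $\cG$, some atom is good. Let $u$ be good and $v\in C(u)$. We show that $v$ is good. This is clear if $v-u\in\Lambda$. Otherwise, since $v\in S'$ has a match, there is $g\in\cG$ with $g(C'(v))=C(gv)$. It maps $u$ and $v$ into $S$. By Lemma~\ref{lem:free}(b), we may assume that $g$ is the identity, in which case $v$ is good, or else that
\[
C'(v)=u+v-C(u).
\]
For $N=2$ the right side equals $C(v)$, so $v$ is good. For $N\ge3$ this equation is impossible. It would make $u\in S$ match both $u$ and $v$ in $S'$, so these would lie in one orbit of $S'$. Then $C(u)$ would be symmetric about $u$, contrary to \eqref{eq:star}.

Since $c/2\ge b$, every atom is good. Hence $S\subset S'$.

\emph{Conclusion in all cases.} We may now assume $S\subset S'$. Lemma~\ref{lem:free}(d) gives $\Lambda\subset\Lambda'$. The set $S$ meets all $N$ orbits of $S'$, since otherwise the rational span of $S-S$ would have dimension less than $n$. So two atoms of $S$ that are congruent modulo $\Lambda'$ are congruent modulo $\Lambda$.

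Let $u\in S$ and $u+p\in S'$ with $0<|p|\le c$. Write $p=z-w$ with $w,z\in S$. If $p\in\Lambda'$, then $p\in\Lambda$ and $u+p\in S$. Otherwise $\pi'(p)$ shows that $u-w\in\Lambda'$. Then $u-w\in\Lambda$, and again $u+p=z+(u-w)\in S$. So no edge of $G_c(M')$ leaves $S$. As $c\ge b$, the set $S$ is a connected component.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:vectors} and~\ref{lem:assemble}, an isometric copy of $S$ is a component of $G_c(M')$. If $c\ge R(M)$, every point of space is within $c$ of this copy, so there is no other component. This proves the precise statement, and with it the \textbf{only if ($\Rightarrow$)} direction. The \textbf{if ($\Leftarrow$)} direction holds because isometries preserve distances.
\end{proof}

\paragraph{Atom types.} Suppose that each distance is tagged with the unordered pair of types at its ends. Then the types are determined as well. By genericity, an edge length between different orbits belongs to only one pair of orbits. For $N\ge3$, every atom lies in a triangle of $G_c(M)$ with vertices in three orbits, taken in $C(u)$ or in a Delaunay tile. The three tags of a triangle determine the types of its vertices. For $N=2$, the only ambiguity is an exchange of the two orbits, which a point reflection realizes. The case $N=1$ is immediate.

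\subsection{Stability of Periodic Completeness}

Measured coordinates and distances are never exact. The next theorem shows that completeness holds on an open set and survives small errors. We write $d_H$ for the Hausdorff distance and $\|\cdot\|$ for the Frobenius norm.

\begin{theorem}\label{thm:stable}
Let $M$ be generic, and let $c>\rho(M)$ not be an interatomic distance of $M$. There are $\varepsilon,K>0$ with the following property. Let $\tilde M$ have a matrix with $\|\tilde Y-Y\|<\varepsilon$. Let $M'$ have at most $N$ atoms per cell and a connected graph $G_c(M')$. If $\delta=d_H(D_c(\tilde M),D_c(M'))<\varepsilon$, then an isometric copy of $M'$ has, for a suitable choice of cell, a matrix with $\|Y'-\tilde Y\|\le K\delta$.

In particular, $D_c$ is periodic complete at every crystal near $M$, generic or not.
\end{theorem}

\begin{proof}
Suppose that $(\tilde M_k,M'_k)$ violates the claim for $\varepsilon=1/k$ and $K=k$. Then $D_c(M'_k)\to D_c(M)$. So all distances in $M'_k$ exceed a fixed $r>0$ for large $k$. Passing to a subsequence, we may assume that the number of atoms per cell is constant.

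Choose the orbit representatives of $M'_k$ along a spanning tree of the quotient graph. They lie within $Nc$ of the origin. Every edge at a representative ends at a representative shifted by a period of length at most $2Nc$. By connectivity, these periods generate the lattice, which therefore has a basis of bounded length. So a subsequence of the matrices $Y'_k$ converges to some $Y'$. Distinct addresses have images at least $r$ apart under $Y'$, so $Y'$ defines a crystal $M'$.

On a further subsequence the sets $\cE'_k$ coincide. Under $Y'$, the lengths of their elements form the set $D_c(M)$, and all other distances are at least $c$. Choose $c^-<c$ larger than $\rho(M)$ and $\max D_c(M)$. Then $G_{c^-}(M')$ is connected and $D_{c^-}(M')=D_{c^-}(M)$. By Theorem~\ref{thm:main} and Lemma~\ref{lem:vectors}, $M'$ is free and isometric to $M$. By Lemma~\ref{lem:free}(d), the isometry identifies the lattices. Applying one change of cell and one orthogonal map to all $M'_k$, we may assume $Y'_k\to Y$.

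For large $k$, both $\tilde M_k$ and $M'_k$ now have the edge set $\cE$. By genericity, two elements of $\cE$ have equal length under $Y$ only if they agree up to sign. Hence
\[
\delta_k=\max_{a\in\cE}\big|\,|\tilde Y_ka|-|Y'_ka|\,\big| .
\]
Rotations tending to the identity move $\tilde Y_k$ and $Y'_k$ into a fixed affine slice through $Y$ that is complementary to its rotation orbit. By \eqref{eq:kernel}, the edge length map on this slice is an immersion at $Y$, and so is bi-Lipschitz near $Y$. This gives the claimed bound with a constant independent of $k$, a contradiction.
\end{proof}

\section{Message Passing Scheme}

Theorem~\ref{thm:main} makes one layer of distance messages sufficient. Let $\chi$ be a smooth function that is positive on $[0,c)$ and zero on $[c,\infty)$. For $t\in\R$, one round of messages followed by mean pooling computes
\[
\varphi_t(M)=\frac1N\sum_{i=1}^N\ \sum_{v\in S\setminus\{x_i\}}\chi(|v-x_i|)\,e^{-t|v-x_i|^2}.
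\]
This number is smooth in $Y$, analytic in $t$, invariant under isometries, and independent of the cell.

\begin{theorem}\label{thm:pool}
Fix $N$ and $c$. For almost every $(t_1,\dots,t_{3N+4})$, the following holds for almost every crystal $M$ with $N$ atoms per cell and $\rho(M)<c$. If $M'$ has at most $N$ atoms per cell, $b(M')<c$, and $\varphi_{t_j}(M')=\varphi_{t_j}(M)$ for all $j$, then $M'$ is isometric to $M$.
\end{theorem}

\begin{proof}
We use a dimension count of the kind found in \cite{amir}. Fix a generic $M$ with $\rho(M)<c$, and put $\Phi(Y',t)=\varphi_t(M')-\varphi_t(M)$. Here $Y'$ ranges over the upper triangular matrices of crystals with $N'\le N$ atoms per cell. These form a manifold of dimension $3N'+3$.

If $\Phi(Y',\cdot)\equiv0$, linear independence of exponentials shows that $M$ and $M'$ have the same distances below $c$. When $b(M')<c$, Theorem~\ref{thm:main} then applies at a cutoff slightly below $c$.

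Otherwise every zero of $\Phi(Y',\cdot)$ has finite order. If all the $t_j$ are zeros, there are integers $k_j\ge0$ with
\[
\partial_t^{k_j}\Phi(Y',t_j)=0\ne\partial_t^{k_j+1}\Phi(Y',t_j)\qquad(1\le j\le 3N+4).
\]
For fixed $N'$ and $(k_j)$, the implicit function theorem shows that these conditions define a manifold of dimension $3N'+3<3N+4$ in the variables $(Y',t_1,\dots,t_{3N+4})$. Its projection to the $t$ variables is a null set, and there are countably many such manifolds. The set of pairs $(Y,(t_j))$ for which this second case occurs is a projection of a Borel set, hence measurable. Fubini's theorem completes the proof.
\end{proof}

No smooth representation with fewer than $3N+3$ outputs has this property. Wherever its rank is locally constant, its fibers in the space of triangular matrices have positive dimension, whereas each isometry class is countable there.

\section{Ablation Studies}

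We now weaken the hypotheses of Theorem~\ref{thm:main} one at a time. Each study is an exact construction.

\subsection{The Cutoff}

\begin{theorem}\label{thm:sharp}
Let $3<\kappa<4$. In each of the following settings there is a nonempty open set of crystals $M$, each of which has a non-isometric partner $M'$ with the same number of atoms per cell and $D_c(M')=D_c(M)$:
\begin{enumerate}
\item[\rm(a)] $c=\kappa\,b(M)$;
\item[\rm(b)] $c=\kappa\,R(M)$, for any prescribed $N\ge2$;
\item[\rm(c)] $c=\tfrac12\kappa\,R(M)$, with $\ell(M)>4R(M)$.
\end{enumerate}
In fact, for every pair of orbits, the multisets of edge lengths in $M$ and $M'$ agree. In {\rm(a)} and {\rm(b)}, both graphs are connected.
\end{theorem}

\begin{proof}
(a) Take the \emph{frame} of integer points with at least two coordinates divisible by $10$. Add the atoms $w_j=(5,j,0)$ for $1\le j\le4$ and their translates by $10\Z^3$. Write $w_0=(5,0,0)$. Perturb this crystal slightly, so that $w_1,w_2,w_3$ span a plane that contains neither $w_0$ nor $w_4$. This is an open condition. Then $b$ is close to $1$, and the only neighbors of $w_4$ in $G_c(M)$ are $w_1,w_2,w_3$.

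Obtain $M'$ by reflecting $w_4$ in that plane and moving its orbit with it. The atom moves only slightly, because it is close to the line $w_1w_3$. So all edges and their lengths are unchanged. In both crystals, the orbit of $w_4$ consists of exactly those atoms that have a single neighbor within distance $1.2$. The distance from $w_4$ to its fourth nearest neighbor $w_0$ has changed. Hence the crystals are not isometric.

(b) Let $|l_1|,|l_2|<\varepsilon$, and call the plane of $\Lambda_0=\Z l_1+\Z l_2$ horizontal. Stack translates of $\Lambda_0$ with successive offsets $v_1,\dots,v_N$, repeated periodically, so that $l_3=\sum v_i$. Let $v_i$ have height within $\varepsilon$ of $2$ and horizontal part $s_i$. Require that each $s_i$ be shorter than half the shortest nonzero vector of $\Lambda_0$, and that all products $s_i\cdot s_j$ be positive. These conditions define a nonempty open set. As $\varepsilon\to0$ we have $R\to1$. So for small $\varepsilon$ the graph is connected, and its edges join only equal or adjacent layers.

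Obtain $M'$ by replacing $s_1$ with $-s_1$. Since $\Lambda_0=-\Lambda_0$, the multisets of lengths between adjacent layers are unchanged. An isometry would map layers to layers, since they are the components at cutoff $1$. At each atom, consider the horizontal offsets to the nearest atoms in the two adjacent layers. In $M$ their inner product is $-s_i\cdot s_{i+1}<0$ at every atom. In $M'$ it is $s_1\cdot s_2>0$ at some atoms. Hence there is no isometry.

(c) Take a small perturbation of $(\varepsilon\Z)^2\times2\Z$, regarded as a crystal with lattice $10\Z^3$, where $1/\varepsilon$ is a large integer. Then $R$ is close to $1$, we have $\ell>4R$, and no edge joins different layers. Translating one layer and its periodic copies by a small vector preserves all edges. For almost every such vector it creates a distance that does not occur in $M$.
\end{proof}

In (a) the cutoff $c_0$ of \cite{percnet} can be taken close to $1$, so the factor in $4c_0$ is also optimal. Part (b) shows that a network which reads only edge lengths on the quotient multigraph cannot be generically complete below $4R$, whatever its depth. Part (c) shows that, in terms of $R$, the cutoff in (iii) is the least one that even guarantees a connected graph.

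\subsection{Genericity}\label{sec:generic}

Some crystals must be excluded at every cutoff. Patterson's homometric sets $\{0,1,3,4\}+8\Z$ and $\{0,1,2,5\}+8\Z$ have the same differences \cite{patterson}, and so do their products with $\Z^2$. Only the second product has an atom with six neighbors at distance $1$.

The four-number representation of \cite{percnet} also has exceptions. Take the unperturbed crystal in part (a) above, add the orbit of $(5+\cos\theta,4,\sin\theta)$, and use the cutoff $1.2$, which satisfies the condition of \cite{percnet}. The numbers on an edge are computed from its two ends and their neighbors. Whenever these atoms include the new one, all the others lie on the line $w_1w_4$. Changing $\theta$ therefore only rotates each such group of atoms. Some dihedral angles are undefined here, and no rotation-invariant convention based on these atoms can detect $\theta$. Yet the new atom, whose orbit is the only one of degree one, has an atom at distance exactly $4$ when $\theta=0$ and none when $\theta=\pi/2$.

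\subsection{The Competing Crystal}

The bound on the number of atoms is needed, because deleting one atom from a large supercell leaves $D_c$ unchanged. Connectivity cannot be dropped under (i). Let $M$ be a slightly perturbed frame from part (a), without the added atoms, and adjoin the period $(l_1+l_2+l_3)/2$. The result has $N$ atoms per cell and consists of two interpenetrating copies of $M$ at a distance close to $5$. So it has the same distance set as $M$ at the cutoff $4b$.

\section{Conclusion}

For almost every crystal, the many-to-one problem can be resolved without angles, a graph, or knowledge of the lattice. The set of distances up to $4\min\{b,R\}$ determines the structure up to isometry, and $2R$ is enough when all periods exceed $4R$. These constants are optimal, the dependence on the data is locally Lipschitz, and the data can be pooled into $3N+4$ numbers. Our results concern uniqueness and do not give an efficient reconstruction algorithm. Finding one, and treating crystals that are generic only within a prescribed space group, are natural next steps.

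\end{document}
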